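# Lossless Guessing for Sparse Decision Tree Optimization via Shallow Audits

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-bound solvers for sparse decision trees run much faster when they guess lower bounds from a black box reference model. The known guarantee, due to McTavish et al., charges the resulting tree for every error of the reference, even a Bayes-optimal one, and gives no bound on run time. Can we guess and still obtain an optimal tree? We show that we can, for every dataset and every reference. It suffices to audit the reference on subproblems of depth $O(\lambda^{-1/2})$, where $\lambda$ is the per-leaf penalty, although optimal trees can have depth $\Theta(1/\lambda)$. The audit returns a discount that sharpens the guarantee of the original algorithm. Subtracting the discount from the guesses makes the algorithm exact. On large samples with independent label noise, the discount is at most the excess risk of the reference. With $M$ features, the exponent of $M$ in the time to certify an optimal tree then falls from $O(R^*/\lambda)$ to $O(\lambda^{-1/2}+(R^*-B)/\lambda)$, where $R^*$ is the optimal objective and $B$ is the Bayes error. The exponent of the audit is optimal, up to a constant factor, among audits that use a fixed family of linear statistics.

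## 1 Introduction

A sparse decision tree can be read in full by the person who must act on it, which makes it a central model in interpretable machine learning. Finding the best one is NP-hard (Hyafil and Rivest 1976), yet branch-and-bound solvers handle many real datasets (Hu et al. 2019; Lin et al. 2020; Aglin et al. 2020). Their weak point is the lower bound. When labels are noisy, they must rule out that some large tree fits the noise.

McTavish et al. (2022) replaced this work by a guess: on each subproblem, assume that no tree is more accurate than a reference model $T$. Their main guarantee (Theorem 4.3 of their paper) can be written as

$$R(t_{\rm guess})\le R(t)+\frac{|E_T\setminus E_t|}{N}.\tag{1}$$

Here $R$ is the regularized objective, $t$ is any tree within the depth limit $d$, and $E_T,E_t$ are the sets of misclassified points among the $N$ observations. The last term stays bounded away from zero whenever $t$ and $T$ disagree on a noisy region of constant mass, even if $T$ is the Bayes classifier.

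We would like to keep as much of the guess as the data justify and lose no optimality. Checking the guess on every subproblem would be as hard as the original search. Our key observation is that checking to depth roughly $\sqrt d$ is enough.

This shallow audit has three uses. First, it strengthens (1) for the unchanged algorithm. Second, it gives discounted guesses for which the last term of (1) disappears (Theorem 4.2). Third, it gives a safe depth guess and a provable speedup (Theorems 4.3 and 5.2).

Our results are theoretical. The audit is cheaper than exhaustive search only when $d$ is large compared with $\log(1/\lambda)$, and we do not optimize constants. The sharper bounds for the unchanged algorithm hold for all $d$ and $\lambda$.

## 2 Related Work

We draw on decision tree optimization, polynomial approximation, and calibration.

**Decision tree optimization.** The closest work is McTavish et al. (2022). Behrouz et al. (2022) extend (1) to weighted data with the same union-of-errors term. Babbar et al. (2025) bound run time by splitting greedily near the leaves, which gives up optimality. Recent exact methods improve the search order (Chaouki et al. 2025; van der Linden et al. 2026) or the formulation (Tu and Fan 2026). An optimal tree has at most $R^*/\lambda$ leaves (Hu et al. 2019; Lin et al. 2020), which gives time $\mathrm{poly}(N)M^{O(R^*/\lambda)}$. We know of no earlier improvement of (1), and of no exponent of smaller order for arbitrary features with noisy labels.

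**Polynomial approximation.** The principle that intersections of about $\sqrt d$ events nearly determine an intersection of $d$ events is due to Linial and Nisan (1990) and Kahn et al. (1996). Kalai et al. (2008) use polynomial approximations for agnostic learning, with a polynomial threshold function as output. Our audit is close to a dual of their regression. Gollakota et al. (2023) use moment matching for certification, and Klivans and Sherstov (2010) use approximate rank to limit regression methods. We bring these ideas to the bounds of an exact search.

**Calibration.** Our audit constraints are a form of multicalibration, and the procedure in Corollary 4.2.1 is that of Hébert-Johnson et al. (2018). Comparing losses under true and simulated labels follows Gopalan et al. (2023).

## 3 Notation and Objectives

The data are $(x_i,y_i)_{i=1}^N$ with $x_i\in\{0,1\}^M$, $M\ge2$, and $y_i\in\{0,1\}$. The reference $T$ makes arbitrary predictions $\hat y_i\in\{0,1\}$. For a classifier $h$ with error set $E_h$ and a set $s\subseteq[N]$, let $L_h(s)=|E_h\cap s|/N$ and $L_h=L_h([N])$.

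A tree $t$ has $H_t$ leaves. Given $0\le\lambda\le1$ and $d\ge1$, we seek

$$R^*=\min_{\mathrm{depth}(t)\le d}R(t),\qquad R(t)=L_t+\lambda H_t.$$

Taking $d\ge1/\lambda$ amounts to having no depth limit. The objective of $t$ on $s$ is $L_t(s)+\lambda H_t$, and $ub(s)$ is the objective on $s$ of the majority leaf. A *cell of depth $j$* is the set of observations satisfying a conjunction of $j$ literals. Run times assume rational parameters and omit factors polynomial in their bit length.

A subproblem $(s,k)$ consists of a cell $s$ and a remaining depth $k$. The following is the search of McTavish et al., written for a general guess $g$. A subproblem is *opened*, and Step 1 is applied, when its bound is first read.

**Search with guess $g$**

1. *(Initialize.)* If $k=0$ or $ub(s)\le g(s,k)+\lambda$, solve $(s,k)$ by the majority leaf. Otherwise set $lb(s,k)=g(s,k)$.
2. While $(s,k)$ is unsolved, either step may be applied at any time.
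   - (a) *(Accept.)* Solve $(s,k)$ by a tree of depth at most $k$ whose objective on $s$ is at most $lb(s,k)$, if one has been found.
   - (b) *(Raise.)* With $s^{j,b}=\{i\in s:x_{ij}=b\}$, set
$$lb(s,k)\gets\max\Big\{lb(s,k),\ \min\big\{ub(s),\ \min_j\,[lb(s^{j,0},k-1)+lb(s^{j,1},k-1)]\big\}\Big\}.$$

When a subproblem is solved, its bound is set to the objective of its solution. The output is the solution of $([N],d)$. Our results hold for every order of the steps. McTavish et al. use $g_{\rm ref}(s,k)=L_T(s)+\lambda$, and $t_{\rm guess}$ denotes the output for this guess.

## 4 Methodology

We first describe the audit, then use it to guess lower bounds and depth. All proofs are in Appendix A.

### 4.1 Auditing the Reference on Shallow Cells

Choose a tolerance $\gamma>0$ and an integer $m\ge2+4L_T/\gamma$, the smallest unless stated otherwise. For an absolute constant $C$ fixed in Appendix A.1, put

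$$\sigma=\min\{d,m\},\qquad q=\min\Big\{\sigma,\ \big\lceil C\sqrt{\sigma\ln(4m/\sigma)}\big\rceil\Big\},\qquad\alpha=\frac{\gamma}{16(4\sigma)^q}.$$

The audit depth $q$ is both $O(1+\sqrt{L_T/\gamma})$ and $O(\sqrt{d\log(2+1/\gamma)})$.

Call soft labels $p\in[0,1]^N$ *consistent* if

$$\Big|\sum_{i\in c:\ \hat y_i=b}(y_i-p_i)\Big|\le\alpha N\quad\text{for all cells $c$ of depth at most $q$ and all $b\in\{0,1\}$.}\tag{2}$$

Define the *discount*

$$\delta_p(s)=\frac1N\sum_{i\in s}\big(2|p_i-\hat y_i|-1\big)_+,$$

where $u_+=\max\{u,0\}$. This would be the excess risk of $T$ on $s$ if the labels were drawn according to $p$.

**Audit Algorithm:** Find a consistent $p$ minimizing $\delta_p([N])$. Write $\delta=\delta_p$ and $D=\delta([N])$.

This is a linear program, solvable in time $\mathrm{poly}(N,M^q)$. The choice $p=y$ is consistent, so $0\le D\le L_T$.

A *partial tree* $\tau$ is a tree in which some leaves are left blank. Let $\mathrm{cov}(\tau)$ be the set of observations that reach a labeled leaf, and let $H_\tau$ count all leaves.

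**Theorem 4.1 (Shallow cells control deep trees).** *For every consistent $p$ and every partial tree $\tau$ of depth at most $d$,*

$$L_T(\mathrm{cov}(\tau))-L_\tau(\mathrm{cov}(\tau))\le\delta_p(\mathrm{cov}(\tau))+\gamma H_\tau.$$

That is, a deep tree can beat the reference only by the discount plus $\gamma$ per leaf. When $\gamma\le\lambda$, the sparsity penalty pays for the second term.

### 4.2 Guessing Lower Bounds Without Loss

Define the discounted guess

$$g_{\rm safe}(s,k)=g_{\rm ref}(s,k)-\delta(s)-\gamma(d-k+2).$$

**Theorem 4.2 (Guarantee for guessed trees).** *The following hold for every dataset and every reference $T$.*

*(a) For every $\gamma>0$ and every tree $t$ of depth at most $d$, with leaf cells $s_\ell$,*

$$R(t_{\rm guess})-R(t)\ \le\ \sum_{\ell}\big(L_T(s_\ell)-L_t(s_\ell)\big)_+\ \le\ \min\Big\{\frac{|E_T\setminus E_t|}{N},\ D+\gamma H_t\Big\}.$$

*(b) If $0<\gamma\le\lambda$, the search with guess $g_{\rm safe}$ returns a tree with objective exactly $R^*$.*

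Part (a) contains (1). It lets errors of the reference cancel against errors of the tree within each leaf, and it bounds what remains by the computable number $D$.

Part (b) turns the loss of optimality into a loss of pruning. The discounts over any partition of the data sum to $D$. If we take $\gamma=\varepsilon\lambda/(d+2)$ with $0<\varepsilon\le1$, the further deduction is at most $\varepsilon\lambda$ per subproblem, and $q=O(\sqrt{d\log(2+1/(\varepsilon\lambda))})$.

We can also refine the reference until it needs no discount. Let $\gamma=\varepsilon\lambda>0$ and $m=\lceil2+4/\gamma\rceil$. Start from any scores $p\in[0,1]^N$, such as those of a boosted ensemble, and let $\hat y_i=\mathbf 1[p_i>1/2]$. While some constraint in (2) is violated, move each $p_i$ in its sum by $\alpha$ in the direction of the sum's sign, clip to $[0,1]$, and recompute $\hat y$.

**Corollary 4.2.1.** *This procedure stops within $\alpha^{-2}$ rounds, a number independent of $N$ and $M$. For the resulting reference, $D=0$ and $R(t_{\rm guess})\le(1+\varepsilon)R^*$.*

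### 4.3 Guessing Depth Without Loss

Let $\lambda>0$, audit with $\gamma=\lambda/2$, and put $G=L_T-D$. For $k=0,1,\dots$, use dynamic programming to find the best tree of depth at most $k$, with objective $R_k$. Stop when $k=d$ or $R_k\le G+\lambda(k+2)/2$.

**Theorem 4.3 (Time to certify optimality).** *Every tree of depth at most $d$ satisfies $R(t)\ge G+\lambda H_t/2$. The procedure returns an optimal tree. Including the audit, it takes time*

$$\mathrm{poly}(N)\,M^{O(q+(R^*-G)/\lambda)},\qquad\text{where } q=O\big(1+\sqrt{L_T/\lambda}\big).$$

That is, the certified part $G$ of the reference's error is removed from the usual exponent $R^*/\lambda$, at the price of a square-root term.

## 5 Evaluation

We answer three questions, by proof rather than by experiment:

1. How much of the guess survives the audit? (§5.1)
2. Is the speedup over unguessed search real? (§5.2)
3. Would a smaller audit suffice? (§5.3)

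### 5.1 Performance on Noisy Labels

Fix arbitrary features, and draw the labels independently with $\Pr[y_i=1]=\eta_i$. The algorithms do not know $\eta$. The Bayes error and the excess risk of $T$ are

$$B=\frac1N\sum_i\min\{\eta_i,1-\eta_i\},\qquad\mathrm{Ex}(T)=\frac1N\sum_i|\eta_i-\hat y_i|-B=\delta_\eta([N]).$$

The reference may be trained on these labels, provided $\hat y$ lies in a set $\mathcal T$ fixed in advance. For a model class of VC dimension $v$, we can take $\ln|\mathcal T|\le v\ln(N+1)$.

**Theorem 5.1 (Only excess risk matters).** *Each statement holds with probability at least $1-\beta$.*

*(a) For all trees $t$ of depth at most $d$,*

$$R(t_{\rm guess})\le R(t)+\mathrm{Ex}(T)+\sqrt{\frac{2\,[H_t\ln(24M)+\ln(|\mathcal T|/\beta)]}{N}}.$$

*(b) Let $\bar q,\bar\alpha$ be the values of $q,\alpha$ for $m=\lceil2+4/\gamma\rceil$. If $N\ge\frac1{2\bar\alpha^2}\ln\frac{4|\mathcal T|(2M+1)^{\bar q}}{\beta}$, then*

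$$D\le\mathrm{Ex}(T)\qquad\text{and}\qquad L_T-D\ge B-\gamma.$$

*For $\gamma=\lambda/2$, the time in Theorem 4.3 is then $\mathrm{poly}(N)\,M^{O(\lambda^{-1/2}+(R^*-B)/\lambda)}$.*

Thus a Bayes-optimal reference has $D=0$, and a poor reference still certifies nearly the whole Bayes error. The sample size in (b) grows only logarithmically with $M$, but the factor $\bar\alpha^{-2}$ is exponential in $\bar q\log\bar q$. The optimality claims in Theorems 4.2(b) and 4.3 need no statistical assumption.

### 5.2 Search With and Without the Audit

When all feature vectors are distinct, the equivalent points bound of Lin et al. (2020), which guessing replaces, is $g\equiv\lambda$.

**Theorem 5.2 (Quadratic gap in the exponent).** *Fix $0<\lambda\le1/40$ and $d=\lceil1/\lambda\rceil$. For all large $M$, there is a dataset with $N=M$ distinct feature vectors on which every completed search with $g\equiv\lambda$ opens at least $\binom{M}{\lfloor1/(10\lambda)\rfloor}$ subproblems. On the same dataset, the procedure of Section 4.3 with $T\equiv0$ takes time $M^{O(\lambda^{-1/2})}$.*

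This comparison is with the search of Section 3. It does not cover additional pruning rules that a solver may use.

### 5.3 When Audits Are Too Small

For $T\equiv0$, our audit sees the labels through at most $(2M+1)^q$ sums of the form $\sum_i\varphi(x_i)y_i$. No other fixed choice of functions $\varphi$ can reduce this exponent by more than a constant factor.

**Theorem 5.3 (The audit exponent is optimal).** *There is an absolute constant $c>0$ with the following property. Let $0<6\lambda\le L\le1/2$ with $\lambda,L$ rational, let $n=\min\{d,\lfloor L/(6\lambda)\rfloor\}$, and let $M>n$ be a multiple of $n$. Let $q$ be the audit depth for $L_T=L$ and $\gamma=\lambda/2$. Let $\mathcal F$ be any family of functions $\{0,1\}^M\to\mathbb Q$ with*

$$|\mathcal F|+1<(\lambda/L)^2(M/n)^{cq}.$$

*Then there are feature vectors and two labelings $y,y'$ such that, for $T\equiv0$:*

1. *$L_T=L$ under both labelings, and $\sum_i\varphi(x_i)y_i=\sum_i\varphi(x_i)y'_i$ for all $\varphi\in\mathcal F$.*
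2. *Under $y'$, the reference predicts a majority label at every feature vector, and $D=0$.*
3. *Under $y$, the best single leaf has objective more than $R^*+\lambda n$.*

Under $y'$, no classifier on these features beats the reference, and our root guess is $g_{\rm safe}([N],d)=L$. A rule that sees the labels only through $L_T$ and $\mathcal F$ makes the same root guess for $y$ and $y'$. If its guess is as large as ours under $y'$, then Step 1 returns a single leaf under $y$. Without a depth limit, this loses more than $L/12$, a constant fraction of the reference's entire error.

## 6 Conclusion

Guessed lower bounds from any reference can be made exact by a linear program over shallow cells. On large noisy samples, the discount is at most the reference's excess risk, and the part of the run-time exponent due to noise falls from order $1/\lambda$ to order $\lambda^{-1/2}$. It remains open whether an audit whose statistics adapt to the data can do better, and whether small audits help in practice.

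## A Theorems and Proofs

For a $\{0,1\}$-valued function $f$ on the Boolean cube, let $\deg_\zeta(f)$ be the least degree of a real polynomial within $\zeta$ of $f$ at every point of the cube. We use four published results.

- **F1** (Reichardt 2011, with Beals et al. 2001). A De Morgan formula of size $h$ has $\deg_{1/3}=O(\sqrt h)$. The same holds for a decision tree with $h$ leaves, since it can be written as a formula of size $O(h)$.
- **F2** (Sherstov 2013). For every polynomial $P:\{0,1\}^n\to[-1,1]$ and $\zeta>0$, there is a polynomial $P'$ of degree $O(\deg P+\log(1/\zeta))$ with $|P(z)-P'(z+e)|<\zeta$ for all $z\in\{0,1\}^n$ and $e\in[-1/3,1/3]^n$.
- **F3** (Buhrman et al. 1999). For $0<\zeta\le1/3$, $\deg_\zeta(\mathrm{AND}_n)=\Omega(\min\{n,\sqrt{n\ln(1/\zeta)}\})$.
- **F4** (Sherstov 2011, Theorem 1.4, applied to AND). Let $M>n$ be a multiple of $n$. Consider the $\pm1$ matrix with rows indexed by $\{0,1\}^M$ whose columns are the conjunctions of $n$ literals on distinct variables. For $0\le b\le a<1$, every real matrix within $b$ of it entrywise has rank at least $\big(\frac{a-b}{1+b}\big)^2(M/n)^{\deg_{a/2}(\mathrm{AND}_n)}$.

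### A.1 Proof of Theorem 4.1

The first lemma combines F1 and F2 with a standard decomposition, used for formulas by Tal (2014). We do not claim it as new.

**Lemma A.1.** *There is an absolute constant $C_0$ such that every function $f$ computed by a tree with $h$ leaves satisfies $\deg_\zeta(f)\le C_0\sqrt{h\ln(1/\zeta)}$ for $0<\zeta\le1/4$.*

*Proof.* Let $a=\lceil\ln(1/\zeta)\rceil$. If $a\ge h$, the exact polynomial for $f$ has degree at most $h\le\sqrt{ha}$. Otherwise, let $r=\lceil h/a\rceil$.

Process the nodes from the bottom up. The *group* of a node consists of itself and the groups of its unmarked children. Mark a node if its group has at least $r$ nodes or if it is the root. The groups of the marked nodes partition the $2h-1$ nodes. Each has at most $2r-1$ nodes, and there are at most $2a+1$ of them.

For each marked node $u$, record whether the input, started at $u$, ends at a 1-leaf in the group of $u$. For each marked non-root node $v$, record whether the input, started at the nearest marked proper ancestor of $v$, reaches $v$. These at most $4a+2$ bits determine $f$, through a Boolean function of degree at most $4a+2$.

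Each bit is computed by a tree with at most $2r$ leaves, so F1 approximates it within $1/3$ in degree $O(\sqrt r)$. Substitute these approximations into the polynomial that F2 gives for the outer function. The result has error below $\zeta$ and degree $O(a\sqrt r)=O(\sqrt{ha})$. ∎

We set $C=\sqrt3\,C_0$.

*Proof of the theorem.* Let $f_b(x)=1$ if $\tau$ predicts $1-b$ on $x$, and $f_b(x)=0$ otherwise. Only observations with $f_{\hat y_i}(x_i)=1$ contribute to the left side of the theorem. Each contributes $1/N$ times

$$2|y_i-\hat y_i|-1=\big(2|p_i-\hat y_i|-1\big)+2(1-2\hat y_i)(y_i-p_i).$$

Hence, for every $p\in[0,1]^N$,

$$L_T(\mathrm{cov}(\tau))-L_\tau(\mathrm{cov}(\tau))\le\delta_p(\mathrm{cov}(\tau))+2Z,\qquad Z=\frac1N\sum_i(1-2\hat y_i)f_{\hat y_i}(x_i)(y_i-p_i).\tag{3}$$

Write $H=H_\tau$. It remains to prove $|Z|\le\gamma H/2$ for consistent $p$.

Applying (2) to the cell $[N]$ gives $\frac1N\sum_i|p_i-\hat y_i|\le L_T+2\alpha$. By the triangle inequality,

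$$\frac1N\sum_i|y_i-p_i|\le2L_T+2\alpha\le\frac{\gamma m}2.\tag{4}$$

This settles the case $H\ge m$. Assume $H<m$, and put $w=\min\{H,\sigma\}$. Then $\mathrm{depth}(\tau)\le\min\{d,H-1\}\le w$.

**Splitting into blocks.** Order the leaves from left to right, and cut them into $\lceil H/w\rceil\le\min\{H,2H/w\}$ blocks of at most $w$ consecutive leaves. Then $f_b=\sum_Af_{b,A}$, where $f_{b,A}$ equals $f_b$ on inputs reaching block $A$ and is zero elsewhere.

To compute $f_{b,A}$, keep the paths to the leaves of $A$ and replace each subtree hanging off them by a 0-leaf. Since $A$ is consecutive, each such subtree hangs off the path to the first or last leaf of $A$. The resulting tree has at most $3w$ leaves and depth at most $\sigma$.

**Approximating each block.** Let $\zeta=w/(4m)\le1/4$. The function $u\ln(4m/u)$ increases on $(0,m]$, so Lemma A.1 gives

$$\deg_\zeta(f_{b,A})\le C\sqrt{w\ln(4m/w)}\le C\sqrt{\sigma\ln(4m/\sigma)}.$$

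The exact degree is at most $\sigma$. So there is a polynomial $P_{b,A}$ of degree at most $q$ within $\zeta$ of $f_{b,A}$. Summing over blocks, $|f_b-\sum_AP_{b,A}|\le H/(2m)$. By (4), replacing each $f_b$ by this sum changes $Z$ by at most $\gamma H/4$.

**Bounding the polynomial terms.** By setting the other variables to zero, we may assume that $P_{b,A}$ depends only on the at most $3\sigma-1$ variables of its tree. Its Fourier expansion then has at most $(3\sigma)^q$ terms. Since $|P_{b,A}|\le2$ on the cube, Parseval's identity and Cauchy–Schwarz bound the sum of the absolute coefficients by $2(3\sigma)^{q/2}$.

Each parity in the expansion is a signed sum of at most $2^q$ conjunctions of at most $q$ literals. Thus (2) gives

$$\Big|\frac1N\sum_{i:\ \hat y_i=b}P_{b,A}(x_i)(y_i-p_i)\Big|\le2(12\sigma)^{q/2}\alpha\le\frac\gamma8.$$

There are at most $2H$ pairs $(b,A)$, which together contribute at most $\gamma H/4$. Therefore $|Z|\le\gamma H/2$. ∎

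### A.2 Proof of Theorem 4.2

Fix a tree $t$ of depth at most $d$. For a node $v$, let $j_v$ be its depth, $s_v$ its cell, and $H_v$ the number of leaves in its subtree. Put $R_v=L_t(s_v)+\lambda H_v$. The next lemma is a general form of the induction of McTavish et al.

**Lemma A.2.** *Suppose numbers $U(v)$ satisfy $U(v)\ge R_v$ at each leaf, and*

$$U(v)\ge\max\{g(s_v,d-j_v)+\lambda,\ U(v_0)+U(v_1)\}$$

*at each internal node with children $v_0,v_1$. Then the search with guess $g$ returns a tree of objective at most $U(\mathrm{root})$.*

*Proof.* We show, from the leaves up, that $lb(s_v,d-j_v)$ never exceeds $U(v)$.

No step sets a bound above $ub$. At a leaf, $ub(s_v)\le R_v\le U(v)$.

At an internal node the remaining depth is positive, so Step 1 sets the bound to at most $g(s_v,d-j_v)+\lambda$. Step 2(b) either leaves the bound unchanged or sets it to at most the sum of the bounds at $v_0$ and $v_1$. By induction, this sum is at most $U(v_0)+U(v_1)$. Step 2(a) does not increase the bound.

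The final bound at the root is the objective of the output. ∎

*Part (a).* Let

$$U(v)=\sum_{\ell\text{ leaf of the subtree at }v}\big(\max\{L_T(s_\ell),L_t(s_\ell)\}+\lambda\big).$$

This is additive over children and is at least $R_v$. At an internal node it is at least $L_T(s_v)+2\lambda=g_{\rm ref}(s_v,d-j_v)+\lambda$. Lemma A.2 gives the first inequality.

Each term $(L_T(s_\ell)-L_t(s_\ell))_+$ is at most $|(E_T\setminus E_t)\cap s_\ell|/N$, which gives the first entry of the minimum. For the second, leave blank every leaf of $t$ with $L_T(s_\ell)\le L_t(s_\ell)$ and apply Theorem 4.1.

*Part (b).* Let $t$ be optimal and let $v$ be an internal node. Form a partial tree from the path to $v$, with a blank leaf on each side branch, followed by the subtree at $v$. It has $j_v+H_v$ leaves, has depth at most $d$, and covers exactly $s_v$. By Theorem 4.1,

$$R_v\ge L_T(s_v)-\delta(s_v)-\gamma j_v+(\lambda-\gamma)H_v\ge g_{\rm safe}(s_v,d-j_v)+\lambda,$$

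where the last step uses $H_v\ge2$ and $\gamma\le\lambda$. Apply Lemma A.2 with $U(v)=R_v$. ∎

### A.3 Proof of Corollary 4.2.1

Let $\Phi=\frac1N\sum_i(y_i-p_i)^2\in[0,1]$. Moving the scores in a violated constraint changes $\Phi$ by at most $-2\alpha^2+\alpha^2$, and clipping does not increase it. So there are at most $\alpha^{-2}$ rounds.

At the end, $p$ is consistent and $|p_i-\hat y_i|\le1/2$ for all $i$, so $D=0$. The chosen $m$ is allowed because $L_T\le1$. For an optimal $t$, Theorem 4.2(a) gives $R(t_{\rm guess})\le R^*+\varepsilon\lambda H_t\le(1+\varepsilon)R^*$. ∎

### A.4 Proof of Theorem 4.3

Theorem 4.1 with no blank leaves gives $L_t\ge G-\lambda H_t/2$, which is the first claim. A tree of depth greater than $k$ has at least $k+2$ leaves, so the stopping rule is correct.

Let $\Delta=R^*-G$. An optimal tree has at most $\lfloor2\Delta/\lambda\rfloor$ leaves, so its depth is at most $k_0=\min\{d,\lfloor2\Delta/\lambda\rfloor-1\}$. Thus $R_{k_0}=R^*$. Either $k_0=d$ or $\lambda(k_0+2)/2\ge\Delta$, so the procedure stops by stage $k_0$.

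Stage $k$ takes time $\mathrm{poly}(N,M)(2M+1)^k$, and the audit takes time $\mathrm{poly}(N,M^q)$. ∎

### A.5 Proof of Theorem 5.1

*Part (a).* As in A.2, $R(t_{\rm guess})-R(t)$ is at most the left side of (3) for some partial tree with $H_t$ leaves. With $p=\eta$, this is at most $\mathrm{Ex}(T)+2Z$.

For a fixed partial tree and a fixed $\hat y\in\mathcal T$, the variable $Z$ is an average of independent centered variables, each with range of length at most 1. Hoeffding's inequality gives $\Pr[Z>u]\le e^{-2Nu^2}$. There are at most $4^HM^H3^H$ partial trees with $H$ leaves. Choose $u=u_H$ by $2Nu_H^2=H\ln(24M)+\ln(|\mathcal T|/\beta)$. The total failure probability is at most $\sum_{H\ge1}\beta2^{-H}=\beta$.

*Part (b).* Apply Hoeffding's inequality with a union bound over $\hat y\in\mathcal T$, both values of $b$, and all cells of depth at most $\bar q$. With probability at least

$$1-4|\mathcal T|(2M+1)^{\bar q}e^{-2N\bar\alpha^2}\ge1-\beta,$$

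the vector $p=\eta$ satisfies (2) with parameters $\bar q,\bar\alpha$.

Both $\sigma$ and $q$ are nondecreasing in $m$, so $q\le\bar q$ and $\alpha\ge\bar\alpha$. Hence $\eta$ is consistent and $D\le\mathrm{Ex}(T)$. Applying (2) to $[N]$ gives $L_T\ge B+\mathrm{Ex}(T)-2\alpha$, so $L_T-D\ge B-\gamma$. The time bound follows from Theorem 4.3. ∎

### A.6 Proof of Theorem 5.2

Let $r=\lfloor1/(10\lambda)\rfloor$. Set each feature entry to 1 independently with probability $4\lambda$. With probability tending to 1 as $N=M$ grows:

- The rows are distinct.
- Each feature equals 1 on at most $5\lambda N$ rows.
- Distinct sets $J$ of $r$ features give distinct cells $z_J=\{i:x_{ij}=0\text{ for all }j\in J\}$.

Indeed, there are polynomially many bad events, each of exponentially small probability. For the third property, a given row lies in $z_J\setminus z_{J'}$ with probability at least $4\lambda(1-4\lambda)^r$.

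Fix such features and draw fair labels. By Theorem 5.1(b), with $\mathcal T=\{0\}$ and $\gamma=\lambda/2$, some labeling has $D=0$ and $G=L_T\ge(1-\lambda)/2$. Since $R^*\le L_T+\lambda$, Theorem 4.3 gives the claimed time. It also gives $R^*\ge G+\lambda/2\ge1/2$.

Now run the search with $g\equiv\lambda$, and suppose that $(z_J,d-r)$ is never opened for some $J$. Let $z_a$ be the cell where the first $a$ features of $J$ vanish. We claim that

$$lb(z_a,d-a)\le2\lambda+3.5\lambda(r-a)$$

whenever this bound is defined. The claim is vacuous for $a=r$. For $a<r$, Step 1 gives at most $2\lambda$. In Step 2(b), consider the next feature of $J$. One child is $z_{a+1}$. The other has at most $5\lambda N$ points, so its bound is at most $ub\le3.5\lambda$. The claim follows by downward induction.

The root bound therefore never exceeds $2\lambda+3.5\lambda r\le0.4<R^*$, so the root is never solved. Hence a completed search opens all $\binom Mr$ distinct subproblems $(z_J,d-r)$. ∎

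### A.7 Proof of Theorem 5.3

Let $\zeta=\lambda n/L$, so that $\lambda/L\le\zeta\le1/6$. Here $m=\lceil2+8L/\lambda\rceil\le9L/\lambda$ and $\lfloor L/(6\lambda)\rfloor\ge L/(12\lambda)$. It follows that $n\le\sigma\le108n$ and

$$\ln(4m/\sigma)\le\ln(36/\zeta)\le5\ln\frac1{2\zeta}.$$

By F3, $\deg_{2\zeta}(\mathrm{AND}_n)\ge cq$ for an absolute constant $c>0$.

Let $V$ be the span of $\mathcal F$ and the constant function. With $a=4\zeta$ and $b=2\zeta$, the rank bound in F4 is at least $\zeta^2(M/n)^{cq}>\dim V$. Hence some $\{0,1\}$-valued conjunction $\kappa$ of $n$ literals has uniform distance more than $\zeta$ from $V$. By linear programming duality, there is a rational-valued function $\psi$ on $\{0,1\}^M$ with

$$\sum_x|\psi(x)|=1,\qquad\psi\perp V,\qquad\sum_x\psi(x)\kappa(x)>\zeta.$$

Choose a positive integer $K$ such that $K\psi$ is integer-valued and $N=K/L$ is an integer. Place $2K|\psi(x)|$ observations at each $x$. Under $y$, label them 1 if $\psi(x)>0$ and 0 otherwise. Under $y'$, label exactly half of them 1. Place the remaining $N-2K\ge0$ observations at a point where $\kappa=0$, with label 0 under both labelings. We verify the three claims.

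1. At each $x$, the number of ones under $y$ minus the number under $y'$ is $K\psi(x)$. Since $\psi\perp V$, all the statistics agree. Both labelings have $K$ ones, so $L_T=L$.
2. Under $y'$, let $p_i\le1/2$ be the fraction of ones among the observations at $x_i$. Every sum in (2) vanishes and $\delta_p([N])=0$, so $D=0$.
3. Under $y$, the best single leaf has objective $L+\lambda$. The tree for $\kappa$ has depth $n\le d$, has $n+1$ leaves, and has loss
$$L-\frac{2K}{N}\sum_x\psi(x)\kappa(x)<L-2\lambda n.$$
Its objective is therefore less than $L+\lambda-\lambda n$. ∎
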